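# Vanishing Variance Suffices for Random Projections with Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections (RPs) stored as tensor networks can be applied to tensors of very high order. Rakhshan and Rabusseau [21] assess such maps through their mean and variance, and on this basis reject the Matrix Product Operator (MPO) format. We prove that this test is decisive for every tensor network with independent Gaussian or Rademacher cores. The variance is governed by an explicit sum $\eta$ over the cuts of the network. The map embeds any $r$-dimensional subspace with distortion $\varepsilon$ and probability $1-\delta$ once
$$1/\eta\ \gtrsim\ \varepsilon^{-2}\big(r+\log(1/\delta)\big)+r\operatorname{polylog}(r/\delta).$$
The constants do not depend on the graph, the number of cores or the dimensions. For a single vector and $\varepsilon\le 1/\operatorname{polylog}(1/\delta)$, the condition is also necessary on every network. As an application, an order $N$ MPO with outputs at both ends needs only rank $N\sqrt k$ to obtain the guarantee of a Gaussian matrix with $k$ rows, up to the additive term above. Earlier bounds required rank of order $Nk$. For long chains, no placement of the outputs improves on our rank by more than logarithmic factors.

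## 1 Introduction

Tensor networks such as the Tensor Train (TT) [19] describe exponentially large arrays by a few small cores. To reduce the dimension of such data, the projection must itself be compressed. One would like it to keep the guarantee of a dense Gaussian matrix, which satisfies the Johnson–Lindenstrauss (JL) lemma [13] and embeds an $r$-dimensional subspace with the optimal number $O(\varepsilon^{-2}(r+\log(1/\delta)))$ of rows [18].

Two kinds of compressed projections have been studied. The first has independent rows in the TT format [20, 21]. For these, fourth moments yield the lower half of the subspace guarantee [4, 5]. The second stores the whole matrix as one network, such as an MPO [2, 7] or a tree [1]. Its rows are strongly dependent. Rakhshan and Rabusseau [21] observed that the variance of an MPO RP of fixed rank does not vanish as the embedding size grows, and asked for sketches with guarantees for randomized SVD. For general Gaussian networks, Ma and Solomonik [16] proved the JL property when the $N$ cores can be applied one at a time, each as a sketch with $\Omega(N\varepsilon^{-2}\log(1/\delta))$ rows. They note that this condition is not necessary. Cazeaux, Dupuy and Figueroa Justiniano [6] obtain MPO subspace embeddings whose rank and embedding size are both $O(N\varepsilon^{-2}(r+\log(1/\delta)))$.

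This paper makes two contributions. First, we determine which networks are JL transforms. A network with cut sum $\eta$ performs like a Gaussian matrix with $1/\eta$ rows, on vectors and on subspaces (Theorem 9), and on vectors it can do no better (Theorem 10). The variance criterion of [21] therefore controls high moments and operator norms, uniformly over all graphs. Second, we find the rank that an MPO RP needs (Theorem 11). With a single output, as in [2, 6], it is of order $Nr/\varepsilon^2$. With the output split between the two ends, it falls to $N\sqrt r/\varepsilon$, up to logarithms. A guarantee for randomized SVD with any network follows (Corollary 12).

We start from the known representation of the moments of a random tensor network as a spin system [11]. It has mostly been analyzed for a fixed graph with large dimensions, or for particular lattices [15]. Our main step bounds its partition functions at every order in terms of $\eta$, on an arbitrary graph. In network reliability, $\eta$ is the expected number of failed cuts, which Karger [14] used to control the number of simultaneous failures. The final comparison with a Gaussian matrix through cumulants is in the spirit of [3]. For random quantum circuits, Heinrich et al. [12] reduce the second moments of the output state to a single number, and leave higher moments open.

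## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The Euclidean and operator norms are denoted by $\|\cdot\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while $C_0,C_1,C_2$ are fixed. Sums over decompositions $D=D_1\sqcup D_2$ are ordered and allow empty parts.

### 2.1 Tensor Networks

A *network* is a finite multigraph without loops on $\bar V=V\cup\{o\}$, where $V=[N]$. Each edge $e$ has an integer dimension $R_e\ge1$ and a weight $w_e=\log R_e$. Each $v\in V$ carries a *core*, with one mode for each incident edge and an input mode of dimension $d_v\ge1$. The edges at $o$ are the outputs, and the product $k$ of their dimensions is the embedding size.

Let $w(A,B)$ be the total weight of the edges between disjoint sets $A$ and $B$. Put $\mu(A)=e^{-w(A,\bar V\setminus A)}$, the reciprocal of the product of the dimensions leaving $A$.

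**Definition 1.** The *cut sum* of the network, and its part at a core $v$, are
$$\eta=\sum_{\emptyset\ne A\subseteq V}\mu(A),\qquad \eta_v=\sum_{v\in A\subseteq V}\mu(A).$$

### 2.2 Random Projection

**Definition 2.** Draw all entries of all cores independently from the standard Gaussian distribution, or all from the Rademacher distribution. Contract the edges between cores and multiply by $\prod_eR_e^{-1/2}$, the product being over all edges. The resulting matrix $\mathbf S\in\mathbb R^{k\times d_1\cdots d_N}$ is the *tensor network RP*.

For $\mathbf U\in\mathbb R^{d_1\cdots d_N\times r}$ with orthonormal columns, set
$$\mathbf M=\mathbf U^{\mathsf T}\mathbf S^{\mathsf T}\mathbf S\mathbf U-\mathbf I_r .$$
The normalization gives $\mathbb E\mathbf M=0$. For $\varepsilon,\delta\in(0,1)$ and $r\le d_1\cdots d_N$, we call $\mathbf S$ an *$(\varepsilon,\delta,r)$-embedding* if $\mathbb P(\|\mathbf M\|>\varepsilon)\le\delta$ for every such $\mathbf U$. The case $r=1$ is the JL property. Throughout, $\Lambda=2+\log(r/\delta)$.

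### 2.3 Percolation

*Percolation* on $D\subseteq\bar V$ opens each edge inside $D$ independently with probability $1-e^{-w_e}$. The components of the open subgraph are called *clusters*. Their number is $K(D)$, or $K'(D)$ when all weights are doubled. We write $K=K(\bar V)$.

A set of edges of total weight $w$ is closed with probability $e^{-w}$. Hence $\mathbb Eq^{K(D)}$ is the sum of $e^{-w}$ over all colorings of $D$ with $q$ colors, where $w$ is the weight of the edges whose ends differ in color. This is the Fortuin–Kasteleyn representation [8]. For $q\ge1$ define
$$I_q(D)=\mathbb E\,q^{K'(D)},\qquad B_q(D)=\sum_{D=D_1\sqcup D_2}e^{-w(D_1,D_2)}I_q(D_1)I_q(D_2).$$
Increasing functions of $K'(D)$ are positively correlated, and deleting edges can only add clusters. So for $a,b\ge1$,
$$I_a(D)I_b(D)\le I_{ab}(D),\qquad I_a(D_1\sqcup D_2)\le I_a(D_1)I_a(D_2).\tag{1}$$

We use two classical results. By Harris' inequality [10], $\mathbb E[FG]\le\mathbb EF\,\mathbb EG$ when $F$ is increasing and $G$ is decreasing in the set of open edges. By the theorem of Nash-Williams and Tutte [17], a $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees.

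**Lemma 1.** Consider a weighted multigraph on $n$ vertices whose cuts all have weight at least $\ell>0$. Let $\Omega$ be finite, let $a:\Omega\to[0,\infty)$, and let $h:\Omega^2\to[0,\infty)$ be symmetric. Summing over labelings $\phi$ by $\Omega$ with a prescribed value at one vertex $z$,
$$\sum_\phi\prod_{v\ne z}a(\phi_v)\prod_{e=uv}e^{-w_eh(\phi_u,\phi_v)}\le\Big(\max_\sigma\sum_\tau a(\tau)e^{-\ell h(\sigma,\tau)/2}\Big)^{n-1}.$$

*Proof.* Replace each edge $e$ by $\lceil 2jw_e/\ell\rceil$ copies and choose one of $j$ edge-disjoint spanning trees uniformly. Letting $j\to\infty$ along a subsequence gives a random spanning tree $T$ with $\mathbb P(e\in T)\le2w_e/\ell$. By Jensen's inequality, the product over edges is at most $\mathbb E\prod_{uv\in T}e^{-\ell h(\phi_u,\phi_v)/2}$. For each $T$, sum over the labels from the leaves towards $z$. ∎

## 3 Random Projections based on Tensor Networks

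We first show that $\eta$ controls the number of percolation clusters. From this we bound the cumulants of $\mathbf M$, and then derive the embedding guarantee and its converse.

### 3.1 Number of Clusters

The coloring formula gives $\mathbb E2^K=2(1+\eta)$. The next theorem raises the base from $2$ to a fixed power of $1/\eta$.

**Theorem 2.** There is an absolute constant $C_0\ge1$ such that, in every network, $\mathbb E\,t^K\le t^{C_0}$ whenever $t\ge2$ and $t^{C_0}\eta\le1$.

The proof rests on two lemmas.

**Lemma 3.** For every integer $q\ge2$,
$$\sum_{D\subseteq\bar V}\mu(D)B_q(D)\le(q^4+1)(1+\eta)^{q^4}.$$

*Proof.* Define the symmetric function
$$F(a,b,c)=\sum_{\bar V=D_1\sqcup D_2\sqcup D_3}e^{-w(D_1,D_2)-w(D_1,D_3)-w(D_2,D_3)}I_a(D_1)I_b(D_2)I_c(D_3).$$
The sum to be bounded is $F(q,q,1)$. By (1), $2I_q(D_1)I_q(D_2)\le I_{q^2}(D_1)+I_{q^2}(D_2)$, so
$$F(q,q,1)\le F(q^2,1,1).\tag{2}$$

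Next, $B_1(D)^2=B_2(D)$. Indeed, the left side is a sum over pairs of 2-colorings of $D$. Let $D_1$ be the set where they agree and $D_2$ the rest. An edge between $D_1$ and $D_2$ is cut by exactly one coloring, and any other edge by both or neither. Summing over the first coloring then gives $e^{-w(D_1,D_2)}I_2(D_1)I_2(D_2)$.

Put $H_n=\sum_D\mu(D)I_n(D)$. By Cauchy–Schwarz, (1), and (2) with $q=2$,
$$F(q^2,1,1)^2=\Big(\sum_D\mu(D)I_{q^2}(\bar V\setminus D)B_1(D)\Big)^2\le H_{q^4}F(2,2,1)\le H_{q^4}F(4,1,1).$$
Since $F(4,1,1)\le F(q^2,1,1)$, it follows that $F(q^2,1,1)\le H_{q^4}$.

By the coloring formula, $H_n$ is the sum of $\prod_i\mu(A_i)$ over $n$-tuples of disjoint, possibly empty, subsets of $\bar V$. At most one $A_i$ contains $o$. The sum of $\mu$ over the sets avoiding $o$ is $1+\eta$, and so is the sum over their complements. Thus $H_n\le(n+1)(1+\eta)^n$. ∎

**Lemma 4.** Let $m\ge2$ be an integer. In every $D\subseteq\bar V$ one can choose a set of vertices, called *pins*, with the following property. If $s(D)$ is the number of pins, $K^\circ(D)$ is the number of clusters containing no pin, and $z(D)=\mathbb E2^{K^\circ(D)}$, then
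$$m^{s(D)}z(D)^m\le B_{48m^7}(D).$$

*Proof.* Assume $D\ne\emptyset$ and put $\ell=2\log(2m)$. Starting from $D$, split a piece whenever its induced graph has a cut of weight less than $\ell$. This ends with $s$ pieces, joined by edges of total weight at most $\ell s$. Place one pin in each piece. With doubled weights, the joining edges are all closed with probability at least $e^{-2\ell s}$. Hence
$$I_{16m^5}(D)\ge(16m^5e^{-2\ell})^s=m^s.\tag{3}$$

The number $z(D)$ is the coloring sum over the maps $D\to\{0,1\}$ that vanish on the pins. So $z(D)^m$ is the sum of $\prod_{e=uv}e^{-w_e|\phi_u-\phi_v|}$ over maps $\phi:D\to\{0,1\}^m$ that vanish on the pins, where $|\cdot|$ is the $\ell_1$ norm. Group these maps by the sets $D_1,D_2$ on which $|\phi_v|$ is even and odd. Put $h(\sigma,\tau)=(|\sigma-\tau|-2)_+$. On an edge between $D_1$ and $D_2$ we have $|\phi_u-\phi_v|\ge1+h(\phi_u,\phi_v)$. On every other edge, $|\phi_u-\phi_v|=2\cdot\mathbf 1[\phi_u\ne\phi_v]+h(\phi_u,\phi_v)$. Therefore
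$$z(D)^m\le\sum_{D=D_1\sqcup D_2}e^{-w(D_1,D_2)}\;\mathbb E\sum_\phi\prod_{e=uv}e^{-w_eh(\phi_u,\phi_v)}.$$
Here the expectation is over percolation with doubled weights on $D_1$ and on $D_2$. The map $\phi$ is now only required to be constant on clusters and zero on pins.

In the graph induced on $D$, contract the clusters and identify those that contain pins. Every cut of the resulting graph has weight at least $\ell$, because a nonempty set without pins splits one of the pieces. Moreover,
$$\sum_\tau e^{-\ell h(\sigma,\tau)/2}\le1+m+\sum_{n\ge2}m^n(2m)^{2-n}\le3m^2.$$
By Lemma 1, the inner sum is at most $(3m^2)^{K'(D_1)+K'(D_2)}$. Thus $z(D)^m\le B_{3m^2}(D)$. Multiply by (3) and apply (1). ∎

*Proof of Theorem 2.* Let $m=\lceil t^4\rceil$ and fix pins for every $D$ as in Lemma 4. Sample percolation $\omega$ on $\bar V$ and give each cluster an independent uniform color in $[2m]$. For $m<i\le2m$, let $D_i$ be the union of the clusters of color at most $i$. Let $\xi_i$ count the clusters of color $i$ that contain no pin of $D_i$. All sums and products over $i$ below range over these $m$ values.

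Let $\mathcal F_i$ record the clusters of color greater than $i$, with their colors. Given $\mathcal F_i$, the open edges in $D_i$ have density proportional to $(i/2m)^{K(D_i)}$ with respect to percolation on $D_i$, and the remaining colors are uniform in $[i]$. This density is increasing, whereas $K^\circ(D_i)$ is decreasing. Harris' inequality gives
$$\mathbb E[m^{\xi_i}\mid\mathcal F_i]=\mathbb E\Big[\big(1+\tfrac{m-1}{i}\big)^{K^\circ(D_i)}\,\Big|\,\mathcal F_i\Big]\le z(D_i).$$
By successive conditioning,
$$\mathbb E\prod_i\frac{m^{\xi_i}}{z(D_i)}\le1.\tag{4}$$

Now condition on $\omega$ instead. The set $D_i$ contains $Ki/(2m)$ clusters on average, and at most $s(D_i)$ of them contain a pin. Given $D_i$, each has color $i$ with probability $1/i$. Hence $\mathbb E[\xi_i+s(D_i)/m\mid\omega]\ge K/(2m)$. Sum over $i$ and apply Jensen's inequality, then Cauchy–Schwarz with (4):
$$\big(\mathbb E\,m^{K/4}\big)^2\le\Big(\mathbb E\prod_im^{(\xi_i+s(D_i)/m)/2}\Big)^2\le\mathbb E\prod_iz(D_i)m^{s(D_i)/m}\le\frac1m\sum_i\mathbb E\big[z(D_i)^mm^{s(D_i)}\big].$$
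The last step is the AM–GM inequality.

The event $D_i=D$ forces all edges leaving $D$ to be closed, so it has probability at most $\mu(D)$. By Lemmas 4 and 3, the right side is at most $(q^4+1)(1+\eta)^{q^4}$ with $q=48m^7\le t^{41}$. The theorem follows with $C_0=164$. ∎

### 3.2 Cumulants of the Projection

Consider $b$ copies of $\mathbf U^{\mathsf T}\mathbf S^{\mathsf T}\mathbf S\mathbf U$, called *replicas*. Replica $j$ contains two factors $\mathbf S\mathbf U$, which occupy the *slots* $2j-1$ and $2j$. Let $\iota$ be the partition of $[2b]$ into these pairs. A partition is *even* if all its blocks have even size. We write $\sigma\vee\tau$ for the finest common coarsening of two partitions, and $|\sigma|$ for the number of blocks. For even partitions put
$$g(\sigma,\tau)=b-|\sigma\vee\tau|,\qquad\kappa(\sigma)=\prod_{P\in\sigma}\kappa_{|P|},$$
where $\kappa_n$ is the $n$th cumulant of a core entry. Odd cumulants vanish, $\kappa_2=1$, and $|\kappa_n|\le n!$. For Rademacher entries, the last bound is Cauchy's estimate, since $|\log\cosh z|\le1$ on the unit disc.

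A *configuration* $\rho$ assigns an even partition $\rho_v$ to each $v\in\bar V$, with $\rho_o=\iota$. Index the rows of $\mathbf U$ by $i=(i(v))_{v\in V}$ and define
$$\gamma(\rho)=\prod_{v\in V}\kappa(\rho_v)\prod_{e=uv}R_e^{-g(\rho_u,\rho_v)},\qquad\mathcal T_\rho(\alpha_1,\dots,\alpha_{2b})=\sum_{i_1,\dots,i_{2b}}\prod_{s=1}^{2b}\mathbf U_{i_s,\alpha_s}.$$
The last sum runs over the sequences for which, for every $v$, the map $s\mapsto i_s(v)$ is constant on the blocks of $\rho_v$.

Apply the moment–cumulant formula to each core. The $2b$ indices of an edge $uv$ must then be constant on the blocks of $\rho_u\vee\rho_v$. This leaves $R_e^{|\rho_u\vee\rho_v|}$ choices, against a normalization $R_e^{-b}$. Hence
$$\mathbb E(\mathbf M+\mathbf I)^{\otimes b}=\sum_\rho\gamma(\rho)\mathcal T_\rho .$$

Call $\rho$ *connected* if $\bigvee_{v\in\bar V}\rho_v$ has one block. Both $\gamma$ and $\mathcal T$ factor over the blocks of this join, and a block consisting of one replica contributes $\mathbf U^{\mathsf T}\mathbf U=\mathbf I$. Inclusion–exclusion therefore gives
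$$\mathbb E\,\mathbf M^{\otimes p}=\sum_\beta\bigotimes_{P\in\beta}\Big(\sum_{\rho\text{ connected on }P}\gamma(\rho)\mathcal T_\rho\Big),\tag{5}$$
where $\beta$ runs over the partitions of $[p]$ without singletons. Let $W_b$ be the sum of $|\gamma(\rho)|$ over the connected configurations of $b$ replicas.

**Theorem 5.** There is an absolute constant $C_1$ such that $W_b\le(b^{C_1}\eta)^{b-1}$ whenever $b\ge2$ and $b^{C_1}\eta\le1$.

The exponent $b-1$ is the same as for a Gaussian matrix with $1/\eta$ rows. It is what makes the final bound linear in $r$.

We first extend Theorem 2 to general labels. Let $\Omega$ be a finite set with weights $a\ge0$ and a symmetric function $g:\Omega^2\to\{0,1,2,\dots\}$. Call $(\Omega,a,g)$ *$\Delta$-tame* if

- $g(\sigma,\tau)=0$ implies $\sigma=\tau$ and $a(\sigma)=1$;
- $\sum_\tau a(\tau)\Delta^{-g(\sigma,\tau)}\le\Delta$ for every $\sigma$.

**Lemma 6.** Suppose $(\Omega,a,g)$ is $\Delta$-tame, $\Delta\ge2$ and $\Delta^{2C_0}\eta\le1$. Summing over $\phi:\bar V\to\Omega$ with $\phi_o$ prescribed,
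$$\sum_\phi\prod_{v\in V}a(\phi_v)\prod_{e=uv}e^{-w_eg(\phi_u,\phi_v)}\le\frac1\eta .$$

*Proof.* Write $g=\mathbf 1[g\ge1]+h$ with $h=(g-1)_+$. The first term contributes the probability that $g$ vanishes on all open edges of percolation on $\bar V$. On that event, $\phi$ is constant on clusters, and $a(\phi_v)=1$ unless $\{v\}$ is a cluster. So $\prod_va(\phi_v)$ equals a product with one factor $a$ for each cluster not containing $o$.

Contract the clusters and discard loops. Every cut has weight at least $\log(1/\eta)\ge2\log\Delta$. Lemma 1 with $\ell=2\log\Delta$ bounds the remaining sum by $(\Delta^2)^{K-1}$. By Theorem 2, its expectation is at most $\Delta^{2C_0}\le1/\eta$. ∎

*Proof of Theorem 5.* Let $\Omega$ be the set of even partitions of $[2b]$. Put $a=|\kappa|$, $\Delta=(2b)^{13}$ and $j=b-1$.

*Step 1: $(\Omega,a,g)$ is $\Delta$-tame.* If $g(\sigma,\tau)=0$, then $\sigma=\tau$ is a pairing and $a(\sigma)=1$. Suppose $g(\sigma,\tau)=n\ge1$. Since $\sum_{P\in\sigma\vee\tau}(|P|/2-1)=n$, the blocks of $\sigma\vee\tau$ of size at least four cover at most $4n$ slots. Elsewhere, $\sigma$ and $\tau$ consist of the same pairs. Given $\sigma$, we can specify $\tau$ by listing these slots, each with the least element of its block in $\tau$. There are thus at most $(2b)^{8n}$ choices, and each has $a(\tau)\le(2b)^{4n}$. Hence $\sum_\tau a(\tau)\Delta^{-g(\sigma,\tau)}\le2$.

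*Step 2: a connected configuration pays for $j$ cuts.* We claim that for each connected $\rho$ there are nonempty sets $A_1,\dots,A_j\subseteq V$ such that
$$n_e:=\#\{i:\ e\text{ leaves }A_i\}\le g(\rho_u,\rho_v)\quad\text{for every edge }e=uv.\tag{6}$$

By connectedness, the replicas can be renumbered $0,\dots,j$ so that each $i\ge1$ shares a block of $\rho_v\vee\iota$ with an earlier replica, for some $v$. Let $A_i$ be the set of these $v$. It does not contain $o$. Call a replica a *leader* of $\sigma$ if it is the first in its block of $\sigma\vee\iota$. Then $n_e$ counts the replicas that are leaders of exactly one of $\rho_u$ and $\rho_v$.

View the blocks of $\rho_v$ as vertices and the replicas as edges. All degrees are even, so each component has an Euler circuit. Pair the two slots used at each passage through a vertex. This gives a pairing $\pi_v$ that refines $\rho_v$ and satisfies $\pi_v\vee\iota=\rho_v\vee\iota$. The leaders are unchanged, and $g(\pi_u,\pi_v)\le g(\rho_u,\rho_v)$.

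A *switch* replaces two pairs by two other pairs on the same four slots. One can turn $\pi_u$ into $\pi_v$ by $g(\pi_u,\pi_v)$ switches, using $l-1$ of them on each alternating cycle of length $2l$. A switch in a pairing $\pi$ merges two blocks of $\pi\vee\iota$, splits one block in two, or leaves the blocks unchanged. It therefore adds or removes at most one leader. This proves (6).

For any tuple $A=(A_1,\dots,A_j)$ of subsets of $V$, define $n_e$ as in (6) and set
$$\nu(A)=\prod_i\mu(A_i),\qquad Y(A)=\sum_\rho\prod_{v\in V}a(\rho_v)\prod_{e=uv}e^{-w_e(g(\rho_u,\rho_v)-n_e)_+},$$
where $\rho$ runs over all configurations. Since $\nu(A)=\prod_ee^{-w_en_e}$, the claim gives
$$W_b\le\sum_{A_1,\dots,A_j\ne\emptyset}\nu(A)Y(A).\tag{7}$$

*Step 3: a high moment of $Y$.* Let $m$ be the largest integer with $\Delta^{2C_0(m+1)}\eta\le1$. For $C_1=312C_0$, the hypothesis ensures $m\ge1$. Maximality gives $\eta^{-1/m}\le\Delta^{6C_0}$.

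The sum of $\nu(A)Y(A)^m$ over all tuples, with empty sets allowed, has the form considered in Lemma 6. Its labels are $(x,\sigma_1,\dots,\sigma_m)\in\{0,1\}^j\times\Omega^m$, with weight $a'=\prod_la(\sigma_l)$ and
$$g'\big((x,\sigma),(y,\tau)\big)=|x-y|+\sum_{l=1}^m\big(g(\sigma_l,\tau_l)-|x-y|\big)_+.$$
This system is $\Delta'$-tame for $\Delta'=\Delta^{m+1}$. The first condition is inherited from $\Omega$. For the second, Step 1 gives $\sum_\tau a(\tau)\Delta'^{-(g(\sigma,\tau)-n)_+}\le\Delta^{n+1}$, so the required sum is at most
$$\sum_{n=0}^j\binom jn\Delta'^{-n}\Delta^{(n+1)m}=\Delta^m(1+1/\Delta)^j\le\Delta'.$$

Lemma 6 yields $\sum_A\nu(A)Y(A)^m\le1/\eta$. The sum of $\nu$ over tuples of nonempty sets is $\eta^j$. Applying Hölder's inequality to (7),
$$W_b\le\eta^{j(1-1/m)}\eta^{-1/m}\le(\Delta^{12C_0}\eta)^j\le(b^{C_1}\eta)^j.\qquad∎$$

### 3.3 Embedding Guarantee

Let $\boldsymbol\Gamma$ be the centered symmetric Gaussian matrix whose entries have the same covariances as those of $\mathbf M$.

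**Theorem 7.** There is an absolute constant $C_2$ with the following property. Let $p\ge2$ be even, suppose $p^{C_2}r\eta\le1$, and put $\theta=\sqrt{r\eta}/(3p)$. Then
$$\big|\mathbb E\operatorname{tr}\mathbf M^p-\mathbb E\operatorname{tr}\boldsymbol\Gamma^p\big|\le r\,\mathbb E\big[(\|\boldsymbol\Gamma\|+\theta)^p-\|\boldsymbol\Gamma\|^p\big],\tag{8}$$
$$\mathbb E\operatorname{tr}\mathbf M^p\le r\,\big(C\eta(r+p)\big)^{p/2}.\tag{9}$$

The subspace enters the proof only through the next lemma.

**Lemma 8.** Let $P_1,\dots,P_n$ be disjoint nonempty subsets of $[p]$, and let $\rho^l$ be a configuration on the replicas in $P_l$. For each remaining $i\in[p]$, let $\mathbf H_i$ be an $r\times r$ matrix. With $\alpha_{p+1}=\alpha_1$,
$$\Big|\sum_{\alpha\in[r]^p}\prod_l\mathcal T_{\rho^l}\big((\alpha_i,\alpha_{i+1})_{i\in P_l}\big)\prod_i\mathbf H_i(\alpha_i,\alpha_{i+1})\Big|\le r^{1+\sum_l(|P_l|-1)}\prod_i\|\mathbf H_i\|.$$

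*Proof.* Expanding the tensors introduces one summation variable in $[d_v]$ for each block of each $\rho^l_v$, $v\in V$. Each variable occurs in at least two slots. Read the factors from left to right, and call a variable *live* between its first and last occurrences. The sum is then the trace of an $r\times r$ product of linear maps. The intermediate spaces are indexed by the live variables and, except between the two slots of a replica, by an index in $[r]$.

A factor $\mathbf H_i$ acts on the index in $[r]$ alone, with norm $\|\mathbf H_i\|$. The map of a slot is block diagonal in the variables that are live both before and after it. Each block is a reshaped slice of $\mathbf U$, so its norm is at most $\|\mathbf U\|_F=\sqrt r$.

At the first slot of $P_l$, all the variables of that slot become live. The map is $\mathbf U\otimes\mathbf I$, which has norm one. At the last slot of $P_l$ it is likewise $\mathbf U^{\mathsf T}\otimes\mathbf I$. The other $2|P_l|-2$ slots contribute at most $r^{|P_l|-1}$, and the trace costs one more factor $r$. ∎

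*Proof of Theorem 7.* Contract (5) cyclically to obtain $\mathbb E\operatorname{tr}\mathbf M^p$. Fix the blocks of $\beta$ of size at least three, and let $s$ be the number of replicas they cover. A block of size two contributes $\mathbb E[\mathbf M\otimes\mathbf M]$. By Isserlis' formula, summing over the pairings of the other $p-s$ positions amounts to placing $\boldsymbol\Gamma$ there and taking the expectation. The term $s=0$ is thus $\mathbb E\operatorname{tr}\boldsymbol\Gamma^p$.

Put $y=p^{C_1}r\eta\le1$. By Lemma 8 and Theorem 5, the fixed blocks contribute at most
$$r\,\mathbb E\|\boldsymbol\Gamma\|^{p-s}\prod_Pr^{|P|-1}W_{|P|}\le r\,\mathbb E\|\boldsymbol\Gamma\|^{p-s}\,y^{2s/3}$$
in absolute value. There are at most $\binom psp^s$ ways to choose them. For $C_2=4C_1+22$ we have $py^{2/3}\le\theta$, and summing over $s\ge1$ gives (8).

For a unit vector $\mathbf u$, apply (5) and Lemma 8 to the single column $\mathbf U\mathbf u$. This gives $\operatorname{Var}(\mathbf u^{\mathsf T}\boldsymbol\Gamma\mathbf u)\le W_2\le C\eta$. The unit sphere has a $1/4$-net of at most $9^r$ points, and $\|\boldsymbol\Gamma\|\le2\max|\mathbf u^{\mathsf T}\boldsymbol\Gamma\mathbf u|$ over this net. Bounding the $(p+r)$th moment of the maximum by a sum gives $(\mathbb E\|\boldsymbol\Gamma\|^p)^{1/p}\le C\sqrt{\eta(r+p)}$. Together with (8), this proves (9). ∎

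We can now state the main result.

**Theorem 9.** There is an absolute constant $C$ such that every Gaussian or Rademacher tensor network RP with
$$\frac1\eta\ \ge\ C\,\frac{r+\log(1/\delta)}{\varepsilon^2}+r\Lambda^C$$
is an $(\varepsilon,\delta,r)$-embedding.

*Proof.* Choose an even $p$ with $\max(2,\log(r/\delta))\le p\le\Lambda$. Then (9) applies, and $r+p\le C(r+\log(1/\delta))$. By Markov's inequality,
$$\mathbb P(\|\mathbf M\|>\varepsilon)\le\varepsilon^{-p}\,\mathbb E\operatorname{tr}\mathbf M^p\le re^{-p}\le\delta.\qquad∎$$

Two simple estimates make the condition easy to check. First, suppose as in [16] that the cores are ordered so that, for each core, the dimensions of its edges to later cores and to $o$ have product at least $m$. Summing over the membership of each core in $A$, in this order, gives $\eta\le(1+1/m)^N-1$.

Second, let $\mu_*$ be the largest term of $\eta$, and suppose $N\ge2$ and $\mu_*\le N^{-2}$. Choose $s\le1$ with $\mu_*^s=N^{-2}$. Lemma 1, with weights $sw_e$ and two labels, gives $\sum_{A\subseteq V}\mu(A)^s\le(1+1/N)^N$. Hence $\mu_*\le\eta\le eN^2\mu_*$, so a minimum cut determines $\eta$ within a factor $eN^2$.

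### 3.4 Necessity of the Condition

**Theorem 10.** Suppose $d_v\ge2$ for all $v$, and let $\sigma^2=\sup_{\|\mathbf x\|=1}\operatorname{Var}\|\mathbf S\mathbf x\|^2$. Then $\sigma^2\ge\eta$, and $\sigma^2\le C\eta$ if $\eta\le c$. Moreover, if $\mathbf S$ is an $(\varepsilon,\delta,r)$-embedding with $\varepsilon,\delta\le c$, then:

- (a) $\eta\le C\varepsilon^2$;
- (b) $\eta\le C\varepsilon^2/\log(1/\delta)$, provided $\varepsilon\le(\log(1/\delta))^{-C}$;
- (c) $\eta_v\le C\varepsilon^2/r$, for every $v$ with $d_v\ge r$ and $\delta\le c(\eta_v/\eta)^2$.

In particular, for such networks Theorem 9 holds with the variance $\sigma^2$ in place of $\eta$. For $\delta\le c$ and $\varepsilon\le(\log(1/\delta))^{-C}$, the JL property is *equivalent*, up to absolute constants, to $\sigma^2\lesssim\varepsilon^2/\log(1/\delta)$.

*Proof.* The upper bound on $\sigma^2$ is (9) with $r=1$ and $p=2$.

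Let $\mathbf x=\bigotimes_v(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $Z=\|\mathbf S\mathbf x\|^2$. Contracting a core with its factor of $\mathbf x$ leaves independent symmetric entries $\zeta_y$ with variance one and fourth moment at least two. Thus
$$\mathbb E[\zeta_{y_1}\zeta_{y_2}\zeta_{y_3}\zeta_{y_4}]\ge\mathbf 1[y_1=y_2,\ y_3=y_4]+\mathbf 1[y_1=y_3,\ y_2=y_4].\tag{10}$$
Now $\mathbb EZ^2$ is a sum of products of such moments with nonnegative coefficients. Choosing the second term of (10) exactly at the cores in $A$ contributes $\mu(A)$. Hence $\mathbb EZ^2\ge1+\eta$, so $\operatorname{Var}Z\ge\eta$.

*(a)* Let $\eta_0=4^{-C_2}/2$. If $\eta\le\eta_0$, then $\mathbb E(Z-1)^4\le C\eta^2$ by (9). The Paley–Zygmund inequality gives $\mathbb P((Z-1)^2>\eta/2)\ge c$, which proves the claim in this case.

We now rule out $\eta>\eta_0$. Let $Z_i$ be the conditional expectation of $Z$ given the first $i$ cores, with $Z_0=1$. Averaging over a core identifies the indices of its two copies. So $Z_i$ is the variable $Z$ for the network in which the later cores are merged into $o$ and loops are deleted. That network has cut sum $\sum_{\emptyset\ne A\subseteq[i]}\mu(A)$.

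Take the first $i$ for which this sum exceeds $\eta_0$. Then $\operatorname{Var}Z_i\ge\eta_0$, while $\mathbb EZ_{i-1}^4\le C$ by (9). Given the first $i-1$ cores, $Z_i$ is a sum of squares of linear forms in core $i$. Each form has eighth moment at most $105$ times the fourth power of its variance. Minkowski's inequality then gives $\mathbb EZ_i^4\le105\,\mathbb EZ_{i-1}^4\le C$. By the inequalities of Jensen and Hölder,
$$2\,\mathbb E(1-Z)_+=\mathbb E|Z-1|\ge\mathbb E|Z_i-1|\ge\frac{(\operatorname{Var}Z_i)^{3/2}}{(\mathbb E(Z_i-1)^4)^{1/2}}\ge c'$$
for an absolute $c'>0$. Since $(1-Z)_+\le1$, we get $\mathbb P(Z<1-c'/4)\ge c'/4$. This is impossible when $\varepsilon,\delta<c'/4$.

*(b)* Take $\mathbf U=\mathbf x$, so that $\boldsymbol\Gamma$ is a scalar Gaussian of variance at least $\eta$. Let $p$ be even with $(2p)^{C_2}\eta\le1$. By (8) and Minkowski's inequality, the moments of $Z-1$ of orders $p$ and $2p$ lie between $1/2$ and $3/2$ times those of $\boldsymbol\Gamma$. Paley–Zygmund applied to $(Z-1)^p$ gives
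$$\mathbb P\big(|Z-1|>c\sqrt{p\eta}\big)\ge C^{-p}.$$
Choose $p$ of order $\log(1/\delta)$ so that the right side exceeds $\delta$. This choice is admissible by (a) and the assumption on $\varepsilon$. It follows that $\varepsilon\ge c\sqrt{p\eta}$.

*(c)* By (a) and its proof, we may assume $r\ge2$ and $\eta\le\eta_0$. Form the $l$th column of $\mathbf U$ by replacing the $v$th factor of $\mathbf x$ with $\mathbf e_l$. For $l\ge2$, the moment of core $v$ in $\mathbb E\mathbf M_{1l}^2$ is exactly the second term of (10). Using (10) at the other cores gives $\mathbb E\mathbf M_{1l}^2\ge\eta_v$. Applying (9) to columns $1$ and $l$ gives $\mathbb E\mathbf M_{1l}^4\le C\eta^2$.

So $Q=\sum_{l\ge2}\mathbf M_{1l}^2\le\|\mathbf M\|^2$ satisfies $\mathbb EQ\ge r\eta_v/2$ and $\mathbb EQ^2\le Cr^2\eta^2$. By Paley–Zygmund, $\mathbb P(\|\mathbf M\|^2>r\eta_v/4)\ge c(\eta_v/\eta)^2$, and the claim follows. ∎

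## 4 Matrix Product Operator Random Projection

The MPO RP of rank $R$ in [21] is a path of $N\ge2$ cores with edges of dimension $R$. Core $n$ has an output of dimension $k_n\ge1$, and $k=k_1\cdots k_N$. We call it *one-sided* if $k_N=k$, as in [2, 6], and *two-sided* if $k_1=k_N=\sqrt k$.

The quantity $\mu(A)$ factors over the maximal intervals of $A$. Hence
$$\eta_I\le\eta\le e^{\eta_I}-1,\qquad\text{where}\quad\eta_I=\sum_{1\le a\le b\le N}\frac{1}{k_a\cdots k_b\,R^{\mathbf 1[a>1]+\mathbf 1[b<N]}}.$$
In particular, $\eta\le2\eta_I$ when $\eta_I\le1$. The two cases give
$$\text{one-sided:}\quad\eta_I=\frac1k+\frac{N-1}R+\frac{N-1}{kR}+\binom{N-1}2\frac1{R^2},\tag{11}$$
$$\text{two-sided:}\quad\eta_I=\frac1k+\frac{2(N-1)}{R\sqrt k}+\binom{N-1}2\frac1{R^2}\le\Big(\frac1{\sqrt k}+\frac NR\Big)^2.\tag{12}$$
The term $(N-1)/R$ in (11) is the obstruction found in [21] for $N=2$. It is absent from (12), where every cut crosses at least two of the bonds and end outputs.

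**Theorem 11.** The following hold for Gaussian and for Rademacher cores.

- (a) Let $k\ge C\varepsilon^{-2}(r+\log(1/\delta))+r\Lambda^C$. The two-sided MPO RP is an $(\varepsilon,\delta,r)$-embedding if $R\ge N\sqrt k$. The one-sided MPO RP is one if $R\ge Nk$.

Conversely, suppose an MPO RP with all $d_n\ge\max(r,2)$ is an $(\varepsilon,\delta,r)$-embedding, where $\varepsilon,\delta\le c$.

- (b) If it is one-sided, then $R\ge cNr/\varepsilon^2$.
- (c) Let $L=2+\log_2k$, and suppose $N\ge2L$ and $\delta\le c/L^2$. For any output dimensions $k_1,\dots,k_N$, we have $R\ge cN\sqrt r/(\varepsilon L)$.

*Proof.* (a) In both cases $\eta_I\le4/k$, so $\eta\le8/k$ and Theorem 9 applies.

For (b) and (c), Theorem 10(a) gives $\eta\le1$, and hence $\eta\le2\eta_I$.

(b) The intervals containing the first core contribute $t=1/k+(N-1)/R$, so $t\le\eta_1\le1$. By (11), $\eta\le2(t+t^2)\le4\eta_1$. Theorem 10(c) now gives $(N-1)/R\le C\varepsilon^2/r$.

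(c) Let $\eta_*=\max_v\eta_v$. Mark the two end cores and all cores with $k_n\ge2$. There are at most $L$ marked cores, and the intervals that meet them contribute at most $L\eta_*$ to $\eta_I$.

The unmarked cores form at most $L$ runs. A run of length $n$ contains $n(n+1)/2$ intervals, each with $\mu=R^{-2}$, and at least half of them contain its middle core. Each run therefore contributes at most $2\eta_*$. Thus $\eta\le6L\eta_*$, and Theorem 10(c) gives $\eta_*\le C\varepsilon^2/r$. Some run has length $n\ge N/(2L)$, so also $\eta_*\ge n^2/(4R^2)\ge N^2/(4LR)^2$. ∎

When $\varepsilon\le\Lambda^{-C}$, the two-sided map has the optimal embedding size $k=O(\varepsilon^{-2}(r+\log(1/\delta)))$ with rank
$$R=O\Big(\frac{N\sqrt{r+\log(1/\delta)}}{\varepsilon}\Big).$$
Compared with the MPO bounds of [6], the embedding size is smaller by a factor $N$ and the rank by a factor $\sqrt k$.

We finish with the randomized SVD. Write $\mathbf A_r$ for a best rank $r$ approximation of $\mathbf A$.

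**Corollary 12.** Let $\mathbf S$ be any tensor network RP with $1/\eta\ge r\Lambda^C/\varepsilon$. Let $\mathbf A$ be a matrix with $d_1\cdots d_N$ columns, and let $\mathbf Q$ be an orthonormal basis for the range of $\mathbf A\mathbf S^{\mathsf T}$. With probability at least $1-\delta$,
$$\|\mathbf A-\mathbf Q\mathbf Q^{\mathsf T}\mathbf A\|_F^2\le(1+\varepsilon)\|\mathbf A-\mathbf A_r\|_F^2 .$$
For the two-sided MPO, embedding size $r\Lambda^{O(1)}/\varepsilon$ and rank $N\sqrt{r/\varepsilon}\,\Lambda^{O(1)}$ suffice.

*Proof.* Let $s_i$ and $\mathbf v_i$ be the singular values and right singular vectors of $\mathbf A$. Collect the first $r$ vectors in $\mathbf V_1$, the others in $\mathbf V_2$, and the trailing singular values in $\boldsymbol\Sigma_2$. Put $\boldsymbol\Omega_j=\mathbf V_j^{\mathsf T}\mathbf S^{\mathsf T}$. By [9, Theorem 9.1], if $\boldsymbol\Omega_1$ has full row rank, the squared error is at most
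$$\|\boldsymbol\Sigma_2\|_F^2+\|\boldsymbol\Sigma_2\boldsymbol\Omega_2\boldsymbol\Omega_1^\dagger\|_F^2 .$$
By Theorem 9, $\boldsymbol\Omega_1\boldsymbol\Omega_1^{\mathsf T}\succeq\mathbf I/2$ with probability at least $1-\delta/2$. The second term is then at most $4\sum_{i>r}\sum_{l\le r}s_i^2\langle\mathbf S\mathbf v_i,\mathbf S\mathbf v_l\rangle^2$.

Take $p=2\lceil\log(2/\delta)\rceil$. By (9) applied to two columns, each inner product has $L^p$ norm at most $C\sqrt{p\eta}$. The double sum therefore has $L^{p/2}$ norm at most $Cpr\eta\|\boldsymbol\Sigma_2\|_F^2$, and Markov's inequality completes the bound. The MPO parameters follow from (12). ∎

## 5 Conclusion

For projections stored as a single Gaussian or Rademacher tensor network, small variance implies the JL and subspace embedding properties, and the variance can be read from the cuts of the graph. For MPOs, this confirms the failure at fixed rank noted in [21] and identifies the rank at which the format becomes reliable.

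Several limitations remain. The exponent of $\Lambda$ given by our proof is very large, and we do not know how far the term $r\Lambda^C$ can be reduced. The factor $r$ in Theorem 9 is shown to be necessary only when some core with $d_v\ge r$ has $\eta_v\gtrsim\eta$. Our lower bounds concern cores with independent entries. Finally, maps built from independent rows or blocks [6, 20] are not networks in the sense of Definition 2, and we make no claim about running time relative to them.
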